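# Low-rank tensor regression with heavy-tailed covariates and infinite-variance noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a third-order regression tensor with side lengths at most $p$, Tucker ranks at most $r$ and $df$ degrees of freedom. The covariate needs only second moments and a small-ball condition, and its entries may be dependent with unknown covariance. The noise needs only a moment of order $1+\delta$, where $0<\delta\le1$. From about $(p^{3/2}r+pr^2)\log p$ observations, a polynomial-time Huber-type estimator attains the error $\sigma(df/n)^{\delta/(1+\delta)}$, plus the contribution of the singular values below an explicit threshold. This rate contains no logarithm and does not depend on the condition number of the tensor. We prove that it is minimax optimal. For fixed rank the threshold is $\sigma(p^{3/2}/n)^{\delta/(1+\delta)}$ up to a logarithm, and lowering it by a power of $p$ would break the conjectured computational barrier for Gaussian tensor regression. The robustification parameters can be chosen from the data.

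## 1. Introduction

Least squares loses its accuracy when the data have heavy tails, and two remedies are standard. One is the Huber loss with a threshold that grows with the sample size (Fan et al., 2017). For noise with a moment of order $1+\delta$, Sun et al. (2020) showed that its error decays with exponent $\min\{\delta/(1+\delta),1/2\}$. The other is to clip the observations, as Fan et al. (2021) did for low-rank matrices.

Tensors add a computational difficulty. For fixed rank and condition number, spectral initialization followed by gradient descent recovers a third-order tensor from about $p^{3/2}$ Gaussian measurements (Han et al., 2022; Tong et al., 2022). Luo and Zhang (2022) gave low-degree evidence that efficient methods need this many.

Li et al. (2022) combined both remedies in this model. Their Theorem 1 assumes covariates with i.i.d. sub-Gaussian entries, noise with second-moment parameter $M$, and lower bounds on the ranks and the signal. It gives the error $O(\kappa^2\sqrt{M\,df/n})$ when
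$$n\gtrsim\max\{R^2p^{3/2}r,\ R\kappa^2p^{3/2}\sqrt r,\ \kappa^6pr^2\},\tag{1}$$
where $\kappa$ is the condition number of the tensor and $R=\mathbb Ey^2$. They ask whether the i.i.d. assumption can be weakened and whether the tuning can be made data-driven. They also state a rate for $\delta<1$, leaving initialization aside.

Initialization also limits the two other closest works. Shen et al. (2022) prove local convergence for Gaussian covariates and noise with $1+\delta$ moments and a regular density, but their initializer needs more than two noise moments. Zhang et al. (2024) allow dependent covariates with more than two moments and noise with $1+\delta$ moments. Their error bound grows with $\kappa$, and the guarantee for their initializer needs a sample size at least of the order of the number of covariate entries, here $p^3$. Song et al. (2026) study robust losses for the different notion of tubal rank.

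We give a guarantee that includes initialization and needs only two moments of the covariate and $1+\delta$ moments of the noise. To our knowledge it is the first polynomial-time guarantee of the minimax rate near $n=p^{3/2}$ under either relaxation. For sub-Gaussian covariates all logarithms disappear, and the result contains Theorem 1 of Li et al. with $\kappa$, $R$ and the rank restrictions removed. We also answer their question on tuning and prove matching lower bounds.

The method builds on several known ideas.

- Our convex relaxation adapts the sum-of-squares certificate of Hopkins et al. (2015) and Barak and Moitra (2016), which Foster and Risteski (2019) combined with least squares. We express it through the realignment map of Chen and Wu (2003).
- Restarting on shrinking sets is familiar from sparse recovery (Agarwal et al., 2012), and regression on a tangent space is the Gauss–Newton step of Luo and Zhang (2022).
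- Leverage-dependent Huber thresholds go back to Schweppe (see Hampel et al., 1986). Our curvature bound follows the small-ball method of Mendelson (2015).

There are two main new ingredients. Lemma 3 controls the relaxation using only second moments and clipping. Lemma 1 lets the relaxed rank decrease as the estimate improves.

Section 2 fixes notation, Section 3 states the upper bounds, and Section 4 gives the lower bounds. Section 5 discusses limitations. The proofs are in the appendices.

## 2. Notation and definitions

Calligraphic letters denote tensors in $\mathbb R^{p_1\times p_2\times p_3}$, and $\mathcal M_k$ is the mode-$k$ matricization. A tensor has rank at most $\mathbf r=(r_1,r_2,r_3)$ if its $k$th matricization has rank at most $r_k$, where $1\le r_k\le p_k$. Put
$$p=\max_kp_k,\qquad r=\max_kr_k,\qquad df=r_1r_2r_3+\sum_kp_kr_k,\qquad D=p^{3/2}+pr .$$
Then $p\le df\le3rD$. We write $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The norm $\|\mathcal Z\|_{\rm inj}$ is the largest inner product of $\mathcal Z$ with a unit rank-one tensor. The support function of a set $\mathsf C$ is $h_{\mathsf C}(\mathcal Z)=\sup_{\mathcal V\in\mathsf C}\langle\mathcal Z,\mathcal V\rangle$.

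Let $\mathcal H(\mathcal A)$ be the truncated higher-order SVD (De Lathauwer et al., 2000), which projects each mode onto the leading $r_k$ left singular vectors of $\mathcal M_k(\mathcal A)$. If $\mathcal A'$ has rank at most $\mathbf r$, the Eckart–Young theorem in each mode gives $\|\mathcal H(\mathcal A)-\mathcal A\|_F\le\sqrt3\|\mathcal A-\mathcal A'\|_F$. Hence
$$\|\mathcal H(\mathcal A)-\mathcal A'\|_F\le(1+\sqrt3)\|\mathcal A-\mathcal A'\|_F.\tag{2}$$

**Definition 1 (Huber loss).** Let $\ell_\tau(x)=x^2/2$ for $|x|\le\tau$, and $\ell_\tau(x)=\tau|x|-\tau^2/2$ otherwise. Its derivative $\psi_\tau$ clips $x$ to $[-\tau,\tau]$.

**Definition 2 (Relaxed rank constraint).** The realignment of a $p_1p_2\times p_1p_2$ matrix $\Omega$ is $\mathcal R(\Omega)_{(a,a'),(b,b')}=\Omega_{(a,b),(a',b')}$. For an integer $s\ge0$, let $\mathsf K_s^3$ consist of the tensors $\mathcal V$ with $\|\mathcal V\|_F\le1$ for which there are symmetric matrices $\Gamma,\Omega$ with
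$$\begin{pmatrix}\Gamma&\mathcal M_3(\mathcal V)\\ \mathcal M_3(\mathcal V)^\top&\Omega\end{pmatrix}\succeq0,\qquad \operatorname{tr}\Gamma\le1,\qquad \operatorname{tr}\Omega\le s^2,\qquad\|\mathcal R(\Omega)\|_*\le s .$$
Define $\mathsf K_s^1$ and $\mathsf K_s^2$ by permuting the modes.

**Definition 3 (Local search set).** Let $\mathcal B$ have rank at most $\mathbf r$. Let $Q_k$ and $R_k$ be the orthogonal projections onto the column and row spaces of $\mathcal M_k(\mathcal B)$. They act on a tensor by multiplying its $k$th matricization on the left and on the right, respectively. Put $Q_k^\perp=I-Q_k$ and $Q_{-k}=\prod_{l\ne k}Q_l$, so that $R_k\preceq Q_{-k}$. The tangent projection
$$\Pi_{\mathcal B}=Q_1Q_2Q_3+\sum_kQ_k^\perp R_k$$
is an orthogonal projection of rank at most $df$. Define
$$\mathsf T=\{\mathcal V=\Pi_{\mathcal B}\mathcal V:\|\mathcal V\|_F\le1\},\qquad \mathsf N_s^k=\{\mathcal V=Q_{-k}\mathcal V:\|\mathcal V\|_F\le1,\ \|\mathcal M_k(\mathcal V)\|_*\le\sqrt s\},$$
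and the Minkowski sum $\mathsf C_s(\mathcal B)=\mathsf T+\sum_{k=1}^3(\mathsf K_s^k+\mathsf N_s^k)$.

The set $\mathsf C_s(\mathcal B)$ is convex and symmetric, has Frobenius radius at most $7$, and equals $\mathsf T$ when $s=0$.

## 3. Main result

### 3.1 Model and theoretical results

We observe $n$ i.i.d. copies of $(\mathcal X,y)$, where
$$y=\langle\mathcal X,\mathcal A^*\rangle+\varepsilon$$
and $\mathcal A^*$ has rank at most $\mathbf r$.

**Assumption 1.** There are $\alpha,\delta\in(0,1]$ and $\sigma>0$ such that, whenever $\|\mathcal V\|_F=1$:

1. $\mathbb E\langle\mathcal X,\mathcal V\rangle^2\le1$ and $\mathbb E|\langle\mathcal X,\mathcal V\rangle|\ge\alpha$;
2. $\mathbb E|\varepsilon|^{1+\delta}\le\sigma^{1+\delta}$, $\ \mathbb E[|\varepsilon|^{1+\delta}\langle\mathcal X,\mathcal V\rangle^2]\le\sigma^{1+\delta}$ and $\mathbb E[\varepsilon\mathcal X]=0$.

Given part 1, part 2 holds if $\mathbb E[\varepsilon\mid\mathcal X]=0$ and $\mathbb E[|\varepsilon|^{1+\delta}\mid\mathcal X]\le\sigma^{1+\delta}$. Let $\lambda_{kj}$ be the singular values of $\mathcal M_k(\mathcal A^*)$, and let $\underline\lambda$ be the smallest nonzero one. Put
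$$\beta=\frac{\delta}{1+\delta},\qquad \omega(\lambda)=\max_k\Big(\sum_{j:\lambda_{kj}<\lambda}\lambda_{kj}^2\Big)^{1/2}.$$
Thus $\omega(\lambda)=0$ when $\underline\lambda\ge\lambda$.

Fix a confidence parameter $t$ and a large constant $C_0$, and let $\eta=(\alpha/140)^2$. Set
$$d=df+t\sqrt{df},\qquad \bar D=Dt,\qquad g=\log(er).\tag{3}$$
Define $H_s=d+s\bar D$ and the three radii
$$\rho_{\min}=5C_0\sigma(d/n)^\beta,\qquad \mu=5C_0\sigma(g\bar D/n)^\beta,\qquad \rho_*=5C_0\sigma(r\bar D/n)^\beta .$$

**Algorithm 1 (Huber regression on shrinking sets).** Start from $\mathcal B=0$ and $\rho=\rho_0$, where $\rho_0$ is any upper bound on $\|\mathcal A^*\|_F$. While $\rho\ge\rho_{\min}$, perform the following round.

1. If $\rho\ge\rho_*$, the round is *global*: put $s=2r$, $\mathsf C=\mathsf K_{2r}^3$ and $\Pi=0$. Otherwise it is *local*: put $s=\lfloor\rho^2/\mu^2\rfloor$, $\mathsf C=\mathsf C_s(\mathcal B)$ and $\Pi=\Pi_{\mathcal B}$.
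2. Take a batch of $m=\lceil H_s(C_0\sigma/\min\{\rho,\rho_*\})^{1/\beta}\rceil$ observations. All global rounds share one batch, and each local round uses a new one.
3. Put $b=(m/H_s)^{1/(1+\delta)}$ and $\tau_i=\sigma b/w(\mathcal X_i)$, where
$$w(\mathcal X)^2=1+\|\mathcal X\|_F^2/p^3+\|\Pi\mathcal X\|_F^2/df .$$
4. Find $\widetilde{\mathcal A}\in\mathcal B+\rho\mathsf C$ that minimizes $\mathcal L(\mathcal A)=\frac1m\sum_i\ell_{\tau_i}(y_i-\langle\mathcal X_i,\mathcal A\rangle)$ over this set, up to an additive error $\eta\rho\min\{\rho,\sigma\}$.
5. Replace $\mathcal B$ by $\mathcal H(\widetilde{\mathcal A})$ and $\rho$ by $\rho/2$.

Return $\widehat{\mathcal A}=\mathcal B$.

Step 4 is a convex program of polynomial size with semidefinite constraints. In the variables $(\mathcal V,\Gamma,\Omega)$, or within the known subspaces, each nonzero summand of $\mathsf C$ has polynomial diameter and contains a known ball of inverse-polynomial radius. The ellipsoid method therefore applies. There are $O(\log n+\log(2+\rho_0/\sigma))$ rounds, so the algorithm runs in polynomial time, with SVDs counted as polynomial-time operations.

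**Theorem 1.** *Let Assumption 1 hold. There are constants $C_0,C$, depending only on $\alpha$, with the following property. If $t\ge\log(ep)$ and*
$$n\ge C^{1/\beta}\,(p^{3/2}r+pr^2)\,t,$$
*then Algorithm 1 uses at most $n$ observations, and with probability at least $1-e^{-t}$,*
$$\|\widehat{\mathcal A}-\mathcal A^*\|_F\le C\sigma\Big(\frac{df+t\sqrt{df}}n\Big)^{\beta}+C\min\Big\{\omega(\lambda_n),\ \sigma\Big(\frac{rDt}n\Big)^{\beta}\Big\},\tag{4}$$
*where $\lambda_n=C\sigma\,(Dt\log(er)/n)^\beta$.*

**Remark 1.** Take $t\asymp\log(ep)$, or more generally $t\lesssim\sqrt{df}$. If $\underline\lambda\ge\lambda_n$, then (4) becomes
$$\|\widehat{\mathcal A}-\mathcal A^*\|_F\lesssim\sigma\,(df/n)^{\delta/(1+\delta)} .$$
The sample size condition involves neither the singular values of $\mathcal A^*$ nor $\sigma$. Without noise every $\sigma>0$ is admissible, so the same sample gives any desired accuracy.

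**Remark 2.** The lower bound in part 1 of Assumption 1 cannot be replaced by isotropy. A suitably scaled, uniformly random basis tensor is isotropic, but it needs order $p_1p_2p_3$ observations to detect a single nonzero entry.

**Remark 3.** The initializer of Li et al. (2022) can fail under Assumption 1 even with unlimited data. For centered Gaussian covariates with covariance $\Sigma$ and independent noise, Stein's lemma shows that $\mathbb E[\psi_\tau(y)\mathcal X]$ is a multiple of $\Sigma\mathcal A^*$. Take $\mathcal A^*=e_1^{\otimes3}$. Let $\Sigma$ act as $\frac16\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$ on the span of $e_1^{\otimes3},e_2^{\otimes3}$, and as the identity on its complement. The rank-one truncation of $\Sigma\mathcal A^*$ is then orthogonal to $\mathcal A^*$.

The next result removes the need to know $\sigma$ or $\delta$.

**Corollary 1.** *Let Assumption 1 hold with $\mathbb E[\varepsilon\mid\mathcal X]=0$. Suppose that $\delta$ is unknown and that $\sigma$ is only known to lie in $[\sigma_-,\sigma_+]$. Put $J=(2+\log_2(\sigma_+/\sigma_-))\log n$. If $t\ge\max\{\log(ep),\log J\}$ and $n\ge C^{1/\beta}rDt$, then a polynomial-time estimator satisfies (4) with probability at least $1-2e^{-t}$. Here $C$ is a larger constant depending only on $\alpha$.*

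### 3.2 Sub-Gaussian covariates

With light-tailed covariates, sample splitting and leverage weights are unnecessary.

**Assumption 2.** We have $\|\langle\mathcal X,\mathcal V\rangle\|_{\psi_2}\le K\|\mathcal V\|_F$ for all $\mathcal V$, and $\|\mathbb E[|\varepsilon|^{1+\delta}\mid\mathcal X]\|_{L_{k_0}}\le\sigma^{1+\delta}$ for some $k_0>1$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with $w\equiv1$, with all $m=n$ observations in every round, and with (3) replaced by $d=df+t$, $\bar D=D$, $g=1$. There are constants $C_0,C$, depending only on $\alpha,K,k_0$, such that if $t\ge1$ and $n\ge C^{1/\beta}(p^{3/2}r+pr^2+t)$, then with probability at least $1-e^{-t}$,*
$$\|\widehat{\mathcal A}-\mathcal A^*\|_F\le C\sigma\Big(\frac{df+t}n\Big)^\beta+C\min\Big\{\omega\big(C\sigma(D/n)^\beta\big),\ \sigma\Big(\frac{rD}n\Big)^\beta\Big\}.$$

**Remark 4.** In the setting of Theorem 1 of Li et al. (2022), Hölder's inequality gives Assumptions 1 and 2 with $\delta=1$ and $\sigma^2\asymp M$. They further assume $M\lesssim\|\mathcal A^*\|_F^2$ and $\underline\lambda\gtrsim1$. Hence $R\gtrsim1$ and $M/\underline\lambda^2\lesssim\min\{R,r\kappa^2\}$. With a large enough constant, (1) therefore implies both $n\ge CrD$ and $n\ge CMD/\underline\lambda^2$. Under their hypotheses Theorem 2 thus gives the error $O(\sqrt{M\,df/n})$, without the factor $\kappa^2$, with probability $1-e^{-df}$.

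## 4. Phase transition phenomenon

The exponent $\beta$ governs both the best possible error and the signal strength that efficient methods need. Let $\mathfrak P$ be the class of models satisfying Assumption 1 in which $\mathcal X$ has i.i.d. standard normal entries and $\mathbb E[\varepsilon\mid\mathcal X]=0$.

**Theorem 3.** *Fix $\sigma>0$, $\delta\in(0,1]$ and $\alpha\le\sqrt{2/\pi}$.*

*(a) Suppose that $p\ge4$, $n\ge df$, and each $r_k$ is at most the product of the other two ranks. For every estimator there is a model in $\mathfrak P$ under which, with probability at least $1/3$,*
$$\|\widehat{\mathcal A}-\mathcal A^*\|_F\ge\frac\sigma{60}\Big(\frac{df}n\Big)^\beta .$$

*(b) Let $1\le N\le n$. Suppose that an estimator has error at most $\|\mathcal A^*\|_F/2$, with probability at least $0.9$, in every model of $\mathfrak P$ where $\mathcal A^*$ has rank one and norm $\frac\sigma5(\frac N{10n})^\beta$. Then one call to it and $O(np^3)$ further operations solve the following problem with probability at least $0.8$: estimate a unit rank-one tensor $\mathcal A_0$ within $1/2$ from $N$ observations of $(\mathcal X,\langle\mathcal X,\mathcal A_0\rangle+\xi)$, with $\mathcal X$ and $\xi$ independent and standard Gaussian.*

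For $N=p^{3/2-c}$ with $c>0$, the Gaussian problem in (b) is conjectured to have no polynomial-time solution; see Luo and Zhang (2022) for evidence. Under that conjecture, for fixed rank and $n$ polynomial in $p$, the threshold $\lambda_n$ cannot be lowered by a power of $p$. The noise in Theorem 3 depends on the covariate, so there is no conflict with the faster local rate of Shen et al. (2022).

## 5. Discussion

Two moments of the covariate and $1+\delta$ moments of the noise suffice for minimax estimation in polynomial time, at nearly the sample size used for Gaussian data. Some questions remain. We do not know whether the logarithms in the conditions of Theorem 1 are necessary. The term $pr^2$ dominates when $r>\sqrt p$, and we do not claim that it is optimal. The conditioning of the design enters through $\alpha$, and we have not optimized this dependence. Finally, the semidefinite programs are much more expensive than gradient descent, and we report no numerical experiments.

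## Appendix A. Proof of Theorem 1

Write $L=\log(ep)$, and let $\varsigma_i$ be independent random signs. We use three standard facts.

**(F1)** (Tropp, 2015, Theorems 5.1.1 and 6.1.1.) Let $Y_i$ be independent matrices with at most $p^2$ rows and columns and $\|Y_i\|\le a$. If they are centered, then $\mathbb E\|\sum Y_i\|\le C(\sqrt{vL}+aL)$, where $v=\max\{\|\sum\mathbb EY_iY_i^\top\|,\|\sum\mathbb EY_i^\top Y_i\|\}$. If they are positive semidefinite, then $\mathbb E\|\sum Y_i\|\le C(\|\sum\mathbb EY_i\|+aL)$.

**(F2)** (Symmetrization, contraction and Bousquet's inequality; Boucheron et al., 2013, Chapters 11–12.) Let $\mathsf C$ be compact and symmetric. Let $\mathcal Z_1,\dots,\mathcal Z_m$ be i.i.d. with $h_{\mathsf C}(\mathcal Z_i)\le a$ and $\sup_{\mathcal V\in\mathsf C}\mathbb E\langle\mathcal Z_i,\mathcal V\rangle^2\le v$. Let $f(x)=x$ or $f(x)=|x|$. For $u\ge1$, with probability at least $1-e^{-u}$,
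$$\sup_{\mathcal V\in\mathsf C}\Big|\sum_i\big(f(\langle\mathcal Z_i,\mathcal V\rangle)-\mathbb Ef(\langle\mathcal Z_i,\mathcal V\rangle)\big)\Big|\le C\Big(\mathbb Eh_{\mathsf C}\Big(\sum_i\varsigma_i\mathcal Z_i\Big)+\sqrt{mvu}+au\Big).$$

**(F3)** (Chernoff bound.) If $Y_1,\dots,Y_m\in[0,a]$ are i.i.d., then $\sum Y_i\le2m\mathbb EY_1+au$ with probability at least $1-e^{-u}$.

The proof has two steps. Step (1) derives the error bound from three empirical inequalities. Step (2) shows that they hold in every round.

### Step (1): deterministic analysis

**Lemma 1.** *Let $\mathcal B$ have rank at most $\mathbf r$, and let $\|\mathcal B-\mathcal A^*\|_F\le\rho$.*

*(a) We have $\mathcal A^*\in\mathcal B+\rho\mathsf K_{2r}^3$.*

*(b) For every integer $s\ge0$ and every $\lambda>0$, there is $\mathcal A^\circ\in\mathcal B+\rho\mathsf C_s(\mathcal B)$ such that $\mathcal A^\circ-\mathcal A^*$ has rank at most $2\mathbf r$ and*
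$$\|\mathcal A^\circ-\mathcal A^*\|_F\le9\Big(\frac{\rho^2}{\lambda\sqrt{s+1}}+\omega(\lambda)\Big).$$

*Proof.* We first show that $\mathsf K_s^3$ contains every $\mathcal V$ with $\|\mathcal V\|_F\le1$ whose ranks in modes 1 and 2 are at most $s$. Let $P,P'$ project onto its column spaces in those modes. Put $V=\mathcal M_3(\mathcal V)$, $\Gamma=VV^\top$ and $\Omega=P\otimes P'$. Since $V\Omega=V$, the block matrix in Definition 2 equals $\binom V\Omega\binom V\Omega^{\!\top}$. Also $\operatorname{tr}\Gamma\le1$, $\operatorname{tr}\Omega\le s^2$, and $\mathcal R(\Omega)=\operatorname{vec}(P)\operatorname{vec}(P')^\top$ has nuclear norm at most $s$. This proves the claim, and (a) follows.

For (b), put $\Delta=\mathcal A^*-\mathcal B$. Let $P_k$ project onto the left singular vectors of $\mathcal M_k(\mathcal A^*)$ with singular value at least $\lambda$. Then
$$\lambda\|Q_k^\perp P_k\|_F\le\|Q_k^\perp\mathcal A^*\|_F=\|Q_k^\perp\Delta\|_F\le\rho .$$
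Let $S_k\preceq Q_k^\perp$ project onto the leading $s$ left singular vectors of the matrix $Q_k^\perp P_k$, or onto its range if its rank is smaller. Then $\|(Q_k^\perp-S_k)P_k\|\le\rho/(\lambda\sqrt{s+1})$.

Let $Y$ be an orthogonal projection acting on the two modes other than $k$, with $Y\mathcal B=0$. Then $Y\Delta=P_kY\Delta+Y(I-P_k)\mathcal A^*$, and so
$$\|(Q_k^\perp-S_k)Y\Delta\|_F\le\frac{\rho^2}{\lambda\sqrt{s+1}}+\omega(\lambda).\tag{A.1}$$

Decompose the identity as
$$I=\Pi_{\mathcal B}+\sum_kQ_k^\perp(Q_{-k}-R_k)+Q_1^\perp Q_2^\perp+Q_1^\perp Q_2Q_3^\perp+Q_1Q_2^\perp Q_3^\perp .$$
Apply this to $\Delta$. In the six terms after $\Pi_{\mathcal B}$, replace each factor $Q_k^\perp$ by $S_k$, one factor at a time, and call the result $\mathcal A^\circ-\mathcal B$. There are nine replacements. In each, the remaining factors form a projection $Y$ that annihilates $\mathcal B$, so (A.1) bounds the error.

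Each of the seven resulting terms is an orthogonal projection of $\Delta$, so its norm is at most $\rho$. The first lies in $\rho\mathsf T$. The next three have rank at most $s$ in mode $k$ and lie in $\rho\mathsf N_s^k$. The last three have rank at most $s$ in two modes and lie in $\rho\mathsf K_s^3$, $\rho\mathsf K_s^2$ and $\rho\mathsf K_s^1$.

Finally, the mode-$k$ fibers of every term lie in the sum of the column spaces of $\mathcal M_k(\mathcal A^*)$ and $\mathcal M_k(\mathcal B)$. This gives the rank bound. ∎

Fix a small constant $\gamma$, chosen below, and put $\lambda=\mu/\gamma$. In a global round let $\mathcal A^\circ=\mathcal A^*$. In a local round take $\mathcal A^\circ$ from Lemma 1(b). Since $s+1>\rho^2/\mu^2$,
$$\|\mathcal A^\circ-\mathcal A^*\|_F\le9(\gamma\rho+\omega(\lambda)).\tag{A.2}$$
Also $s\le r$ in local rounds, because $\rho_*/\mu\le\sqrt r$.

For a given round write
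$$\nu=\min\{\rho,\sigma\},\qquad\zeta=b^{-\delta}=(H_s/m)^\beta,\qquad E_i=\{|\varepsilon_i|+\sigma\le\tau_i\},\qquad x_i=\langle\mathcal X_i,\mathcal A^\circ-\mathcal A^*\rangle .$$
The sample size condition gives $\rho_*\le\sigma$. The choice of $m$ therefore ensures
$$\sigma\zeta\le\nu/C_0.\tag{A.3}$$
Step (2) will prove the following inequalities with an absolute constant $C'$:
$$h_{\mathsf C}\Big(\frac1m\sum_i\psi_{\tau_i}(\varepsilon_i)\mathcal X_i\Big)\le C'\sigma\zeta,\tag{A.4}$$
$$\frac1m\sum_i1_{E_i}|\langle\mathcal X_i,\mathcal V\rangle|\ge\frac\alpha2\|\mathcal V\|_F-C'\zeta\quad\text{for all }\mathcal V\in\mathsf C,\tag{A.5}$$
$$\frac1m\sum_i\min\{x_i^2,\ 6\rho\tau_ih_{\mathsf C}(\mathcal X_i)\}\le C'\|\mathcal A^\circ-\mathcal A^*\|_F^2+C'\rho\sigma\zeta.\tag{A.6}$$

Choose $C_0\ge\max\{2C'/\eta,16/\alpha^2\}$. Choose $\gamma$ so that $18\gamma\le1/20$ and $C'(18\gamma)^2\le\eta/2$. Call a round *regular* if it is global or if $\omega(\lambda)\le\gamma\rho$.

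**Lemma 2.** *Suppose that a regular round starts with $\|\mathcal B-\mathcal A^*\|_F\le\rho$ and satisfies (A.3)–(A.6). Then $\|\mathcal H(\widetilde{\mathcal A})-\mathcal A^*\|_F\le\rho/2$.*

*Proof.* In a global round $\mathcal A^\circ=\mathcal A^*$. In a regular local round $\nu=\rho$ and $\|\mathcal A^\circ-\mathcal A^*\|_F\le18\gamma\rho$. In both cases the right sides of (A.4) and (A.6) are at most $\eta\nu$ and $\eta\rho\nu$ respectively, and $C'\zeta\le\eta$.

Define
$$\phi_i(u)=\ell_{\tau_i}(\varepsilon_i-u)-\ell_{\tau_i}(\varepsilon_i)+\psi_{\tau_i}(\varepsilon_i)u .$$
This function is convex and $2\tau_i$-Lipschitz, and $0\le\phi_i(u)\le u^2/2$. Put $\theta=\sqrt\eta\,\nu\le\sigma$. We claim that for all real $x,v$,
$$\phi_i(x+v)-\phi_i(x)\ge\theta1_{E_i}|v|-\theta^2-\min\{x^2,3\tau_i|v|\}.\tag{A.7}$$

Off $E_i$, the left side is at least $-\min\{x^2/2,2\tau_i|v|\}$, which suffices. On $E_i$, we have $\phi_i(u)=u^2/2$ for $|u|\le\theta$, so convexity gives $\phi_i(u)\ge\theta|u|-\theta^2/2$ for all $u$. The left side is then at least
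$$\theta|v|-\theta|x|-\theta^2/2-x^2/2\ge\theta|v|-\theta^2-x^2 .$$
It is also at least $-2\tau_i|v|\ge\theta|v|-3\tau_i|v|$, since $\theta\le\tau_i$ on $E_i$. This proves (A.7).

Let $\mathcal W=\widetilde{\mathcal A}-\mathcal A^\circ\in2\rho\mathsf C$ and $v_i=\langle\mathcal X_i,\mathcal W\rangle$, so that $|v_i|\le2\rho h_{\mathsf C}(\mathcal X_i)$. By step 4 of the algorithm and (A.4)–(A.7),
$$\begin{aligned}\eta\rho\nu\ge\mathcal L(\widetilde{\mathcal A})-\mathcal L(\mathcal A^\circ)&=\frac1m\sum_i\big[-\psi_{\tau_i}(\varepsilon_i)v_i+\phi_i(x_i+v_i)-\phi_i(x_i)\big]\\&\ge-2\eta\rho\nu+\theta\Big(\frac\alpha2\|\mathcal W\|_F-2\eta\rho\Big)-\theta^2-\eta\rho\nu .\end{aligned}$$
Hence $\frac\alpha2\|\mathcal W\|_F\le7\sqrt\eta\,\rho$, that is, $\|\mathcal W\|_F\le\rho/10$. Therefore $\|\widetilde{\mathcal A}-\mathcal A^*\|_F\le3\rho/20$, and (2) finishes the proof. ∎

Suppose now that (A.3)–(A.6) hold in all rounds. If every round is regular, induction bounds the final error by $\rho_{\min}$.

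Otherwise let $\rho$ be the radius of the first irregular round. Then $\rho<\min\{\rho_*,\omega(\lambda)/\gamma\}$, and that round starts with error at most $\rho$. By (2) with $\mathcal A'=\mathcal B$, a round of radius $\rho'$ moves $\mathcal B$ by at most $7(1+\sqrt3)\rho'\le20\rho'$. The remaining rounds thus move it by at most $40\rho$. In both cases
$$\|\widehat{\mathcal A}-\mathcal A^*\|_F\le\rho_{\min}+41\min\{\omega(\mu/\gamma)/\gamma,\ \rho_*\}.\tag{A.8}$$
Since $\omega$ is nondecreasing, this implies (4).

### Step (2): the empirical inequalities

For tensors $\mathcal Y,\mathcal Z$ with mode-3 slices $Y_c,Z_c\in\mathbb R^{p_1\times p_2}$, define
$$\mathcal Y\star\mathcal Z=\mathcal R\big(\mathcal M_3(\mathcal Y)^\top\mathcal M_3(\mathcal Z)\big)=\sum_cY_c\otimes Z_c .$$
We need two deterministic inequalities. First, for every tensor $\mathcal G$ and symmetric matrix $W$,
$$h_{\mathsf K_s^3}(\mathcal G)^2\le s^2\|W\|+s\|\mathcal G\star\mathcal G-\mathcal R(W)\|.\tag{A.9}$$
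To prove it, factor the block matrix of Definition 2 as $\Gamma=F_1F_1^\top$, $\mathcal M_3(\mathcal V)=F_1F_2^\top$ and $\Omega=F_2F_2^\top$. With $G=\mathcal M_3(\mathcal G)$,
$$\langle\mathcal G,\mathcal V\rangle^2=\langle GF_2,F_1\rangle^2\le\langle G^\top G,\Omega\rangle=\langle W,\Omega\rangle+\langle\mathcal R(G^\top G-W),\mathcal R(\Omega)\rangle .$$
The constraints on $\Omega$ now give (A.9).

Second,
$$\|\mathcal Y\star\mathcal Z\|\le\|\mathcal Y\|_F\|\mathcal Z\|_{\rm inj}.\tag{A.10}$$
Indeed, for unit vectors $x,z$ with blocks $x_a,z_b$, we have $x^\top(\mathcal Y\star\mathcal Z)z=\sum_{a,b,c}\mathcal Y_{abc}\,x_a^\top Z_cz_b$. Apply Cauchy–Schwarz and $\sum_c(x_a^\top Z_cz_b)^2\le\|\mathcal Z\|_{\rm inj}^2\|x_a\|^2\|z_b\|^2$.

**Lemma 3.** *Let $\mathcal Z_1,\dots,\mathcal Z_m$ be i.i.d. with $\|\mathcal Z_i\|_F\le a$ and $\mathbb E\langle\mathcal Z_i,\mathcal V\rangle^2\le\|\mathcal V\|_F^2$ for all $\mathcal V$. Put $\mathcal G=\sum_i\varsigma_i\mathcal Z_i$. For fixed $\mathcal B$, each $k$, and $1\le s\le2r$,*
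$$\mathbb Eh_{\mathsf K_s^k}(\mathcal G)+\mathbb Eh_{\mathsf N_s^k}(\mathcal G)\le C\big(\sqrt{msDL}+asL\big).$$

*Proof.* Let $\Phi$ be a linear map from tensors to matrices. For each vector $x$, the function $\|\Phi(\mathcal Z)^\top x\|^2$ is a nonnegative quadratic form in $\mathcal Z$. The second-moment bound therefore gives
$$\mathbb E\,\Phi(\mathcal Z_i)\Phi(\mathcal Z_i)^\top\preceq\sum_{\mathcal E}\Phi(\mathcal E)\Phi(\mathcal E)^\top,\tag{A.11}$$
where $\mathcal E$ runs over the standard basis tensors. The same holds for $\Phi^\top$.

Put $W=\sum_i\mathcal M_3(\mathcal Z_i)^\top\mathcal M_3(\mathcal Z_i)$. By (A.11) and (F1),
$$\mathbb E\|W\|\le C(mp+a^2L),\qquad \mathbb E\|\mathcal M_k(\mathcal G)\|\le C(p\sqrt{mL}+aL),$$
$$\mathbb E\|\mathcal M_k(Q_{-k}\mathcal G)\|\le C\big(\sqrt{m(p+r^2)L}+aL\big).$$
The last bound settles $\mathsf N_s^k$, since $h_{\mathsf N_s^k}(\mathcal G)\le\sqrt s\,\|\mathcal M_k(Q_{-k}\mathcal G)\|$ and $p+r^2\le D$.

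For $\mathsf K_s^k$ we may take $k=3$. Let $\mathcal G'$ be an independent copy of $\mathcal G$, and put $U=\mathbb E\|\mathcal G\star\mathcal G'\|<\infty$. Let $I$ be a uniformly random subset of the indices, and let $\mathcal G_I$ be the partial sum over $I$. Then
$$\mathcal G\star\mathcal G-\mathcal R(W)=\sum_{i\ne j}\varsigma_i\varsigma_j\,\mathcal Z_i\star\mathcal Z_j=4\,\mathbb E_I[\mathcal G_I\star\mathcal G_{I^c}].$$
For fixed $I$, the matrix $\mathcal G_I\star\mathcal G_{I^c}$ has the law of $\mathcal G_I\star\mathcal G'_{I^c}$, which is a conditional expectation of $\mathcal G\star\mathcal G'$. Jensen's inequality and (A.9) give
$$\mathbb Eh_{\mathsf K_s^3}(\mathcal G)^2\le Cs^2(mp+a^2L)+4sU.\tag{A.12}$$
Since $\mathsf K_1^3$ contains the unit rank-one tensors, the case $s=1$ gives $\mathbb E\|\mathcal G\|_{\rm inj}\le C(mp+a^2L+U)^{1/2}$.

Now condition on $\mathcal G'$ and apply (F1) to $\sum_i\varsigma_i\,\mathcal Z_i\star\mathcal G'$. By (A.10), each summand has norm at most $a\|\mathcal G'\|_{\rm inj}$. For $\Phi(\mathcal Z)=\mathcal Z\star\mathcal G'$, the right side of (A.11) is $p_2\,I\otimes\mathcal M_1(\mathcal G')\mathcal M_1(\mathcal G')^\top$. For $\Phi^\top$ it is $p_1\,I\otimes\mathcal M_2(\mathcal G')\mathcal M_2(\mathcal G')^\top$. Averaging over $\mathcal G'$, we obtain
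$$U\le C\sqrt{mpL}\,\big(p\sqrt{mL}+aL\big)+CaL\,(mp+a^2L+U)^{1/2}.$$
Solving for $U$ gives $U\le C(mp^{3/2}L+a^2L^2)$. Substitute this into (A.12) and use $ps\le2D$. ∎

**Proof of (A.4)–(A.6).** Fix a batch and condition on the earlier ones. Then $\mathsf C$, $\Pi$ and $\mathcal A^\circ$ are fixed. Write $w=w(\mathcal X)$ and $\tau=\sigma b/w$. Summing Assumption 1 over orthonormal bases gives
$$\mathbb Ew^2\le3,\qquad \mathbb E[|\varepsilon|^{1+\delta}w^2]\le3\sigma^{1+\delta}.$$
Moreover,
$$h_{\mathsf C}(\mathcal X)\le\|\Pi\mathcal X\|_F+6\|\mathcal X\|_F1_{\{s\ge1\}}\le6wH_s/t.\tag{A.13}$$

Let $\xi$ be a scalar function of one observation, with $|\xi|w\le a$ and $\mathbb E[\xi^2\langle\mathcal X,\mathcal V\rangle^2]\le v^2\|\mathcal V\|_F^2$ for all $\mathcal V$. We apply (F2) to $\mathcal Z=\xi\mathcal X$ with $u=4t$. The summand $\mathsf T$ contributes at most $v\sqrt{m\,df}$ to the Rademacher average. Lemma 3, after rescaling, covers the other summands, since $\|\mathcal Z\|_F\le ap^{3/2}$. Using (A.13) and $L\le t$, we get with probability at least $1-e^{-4t}$
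$$\sup_{\mathcal V\in\mathsf C}\Big|\frac1m\sum_if(\langle\mathcal Z_i,\mathcal V\rangle)-\mathbb Ef(\langle\mathcal Z,\mathcal V\rangle)\Big|\le C\Big(v\sqrt{\frac{H_s}m}+a\frac{H_s}m\Big).\tag{A.14}$$
Recall that $H_s/m=b^{-1-\delta}$.

For (A.4), take $\xi=\psi_\tau(\varepsilon)$ and $a=\sigma b$. Since $\xi^2\le(\sigma b)^{1-\delta}|\varepsilon|^{1+\delta}$, we may take $v^2=\sigma^2b^{1-\delta}$. The right side of (A.14) is then $2C\sigma\zeta$. Because $\mathbb E[\varepsilon\mathcal X]=0$ and $w\ge1$, the mean satisfies
$$|\mathbb E[\xi\langle\mathcal X,\mathcal V\rangle]|\le\mathbb E\big[|\varepsilon|^{1+\delta}\tau^{-\delta}|\langle\mathcal X,\mathcal V\rangle|\big]\le(\sigma b)^{-\delta}\,\mathbb E\big[|\varepsilon|^{1+\delta}w|\langle\mathcal X,\mathcal V\rangle|\big]\le\sqrt3\,\sigma\zeta\|\mathcal V\|_F.\tag{A.15}$$
As $\mathsf C$ has radius at most $7$, this proves (A.4).

For (A.5), take $\xi=1_E$, $a=b$ and $v=1$. The right side of (A.14) is at most $2C\zeta$. By Markov's and Hölder's inequalities and (A.3),
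$$\mathbb P(E^c)\le\frac{\mathbb E[(|\varepsilon|+\sigma)w]}{\sigma b}\le\frac{2\sqrt3}b\le4\zeta\le\frac{\alpha^2}4 .$$
Cauchy–Schwarz then gives
$$\mathbb E[1_E|\langle\mathcal X,\mathcal V\rangle|]\ge\big(\alpha-\mathbb P(E^c)^{1/2}\big)\|\mathcal V\|_F\ge\frac\alpha2\|\mathcal V\|_F,\tag{A.16}$$
which proves (A.5).

For (A.6), each summand has mean at most $\|\mathcal A^\circ-\mathcal A^*\|_F^2$. By (A.13) it is bounded by $36\rho\sigma bH_s/t$. Apply (F3) with $u=4t$.

**Union bound.** In global rounds (A.4) and (A.5) do not depend on the round, and (A.6) is trivial. Thus three events per batch suffice. Since $\rho_*/\rho_{\min}\le\sqrt{rD}\le\sqrt{2p^3}$, there are at most $2+\frac12\log_2(2p^3)\le3p$ batches. The failure probability is at most $9pe^{-4t}\le e^{-t}$.

**Number of observations.** Put $n_0=5^{-1/\beta}n\le n/25$. Before rounding up, the batch sizes are bounded as follows.

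- The global batch has size $n_0H_{2r}/(r\bar D)\le8n_0$, because $d\le2t\,df\le6r\bar D$.
- In local rounds, the term $d$ of $H_s$ contributes $\sum_\rho n_0(\rho_{\min}/\rho)^{1/\beta}\le\frac43n_0$.
- The term $s\bar D$ vanishes unless $\mu\le\rho<\rho_*$. There are at most $1+\frac12\log_2r\le g$ such rounds. In each, $s\le(\rho/\mu)^{1/\beta}$, so the contribution is at most $n_0/g$.

Rounding up at most doubles each size, so the total is at most $21n_0\le n$. This completes the proof of Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Constants may now depend on $K$ and $k_0$. The sample size condition gives $\max\{\rho_{\min},\rho_*\}\le\sigma$. We have $5C_0\sigma\zeta\le\rho_{\min}+s^\beta\mu$. Here $s^\beta\mu\le\rho$ in local rounds, and $s^\beta\mu\le2\rho_*$ in global rounds. Thus (A.3) holds. By Step (1), it suffices to prove (A.4)–(A.6) uniformly over $\mathcal B$.

Write $\operatorname{gw}(\mathsf S)=\mathbb Eh_{\mathsf S}(\mathcal G)$, where $\mathcal G$ is standard Gaussian. We use two more facts.

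**(F4)** (Talagrand's comparison inequality; Vershynin, 2018, Section 8.6.) Let $0\in\mathsf S$, $Y_0=0$ and $\|Y_x-Y_{x'}\|_{\psi_2}\le a\|x-x'\|_2$ on $\mathsf S$. For $u\ge1$, with probability at least $1-e^{-u}$, we have $\sup_{\mathsf S}|Y_x|\le Ca(\operatorname{gw}(\mathsf S)+\sqrt u\sup_{\mathsf S}\|x\|_2)$.

**(F5)** (Dudley's bound with the covering numbers of Rauhut et al., 2017.) The tensors of norm at most one and rank at most $(s_1,s_2,s_3)$ have Gaussian width at most $C(s_1s_2s_3+\sum_kp_ks_k)^{1/2}$.

**Widths.** Let $\mathsf U_s=\bigcup_{\mathcal B}\mathsf C_s(\mathcal B)$ for $0\le s\le r$, and let $\mathsf U_{2r}=\mathsf K_{2r}^3$. We claim that $\operatorname{gw}(\mathsf U_s)\le C\sqrt{H_s}$.

An element of $\mathsf T$ is a sum of four tensors of rank at most $\mathbf r$ and norm at most one. For $\mathcal V\in\mathsf N_s^k$, group the singular values of $\mathcal M_k(\mathcal V)$ into consecutive blocks of size $s$. This writes $\mathcal V=\sum_j\mathcal V_j$ with
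$$\sum_j\|\mathcal V_j\|_F\le\|\mathcal V\|_F+\|\mathcal M_k(\mathcal V)\|_*/\sqrt s\le2 .$$
Each $\mathcal V_j$ has rank at most $s$ in mode $k$, and at most $r_l$ in each other mode $l$. By (F5), these summands contribute at most $C\sqrt{df+sD}$.

For $\mathsf K_s^3$, use (A.9) with $W=p_3I$, so that $\mathcal R(W)=\mathbb E[\mathcal G\star\mathcal G]$. Jensen's inequality and the rotation $(\mathcal G\pm\mathcal G')/\sqrt2$ give
$$\mathbb E\|\mathcal G\star\mathcal G-\mathcal R(W)\|\le\mathbb E\|\mathcal G\star\mathcal G-\mathcal G'\star\mathcal G'\|\le2\,\mathbb E\|\mathcal G\star\mathcal G'\| .$$
Given $\mathcal G'$, each unit bilinear form of $\mathcal G\star\mathcal G'$ is Gaussian with variance at most $\|\mathcal G'\|_{\rm inj}^2$, by (A.10). Nets of the two spheres have size $e^{O(p^2)}$. Hence $\mathbb E\|\mathcal G\star\mathcal G'\|\le Cp\,\mathbb E\|\mathcal G'\|_{\rm inj}\le Cp^{3/2}$. It follows that $\operatorname{gw}(\mathsf K_s^k)^2\le CsD$, which proves the claim.

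**Proof of (A.4).** Fix $s$, and put $\xi=\psi_{\sigma b}(\varepsilon)$ and $v^2=\sigma^2b^{1-\delta}$. Then $\|\mathbb E[\xi^2\mid\mathcal X]\|_{L_{k_0}}\le v^2$. Let $k_0'$ be the conjugate exponent of $k_0$, and put $a=k_0'K^2$. For real $x,z$,
$$e^{xz-ax^2}\le1+xz+x^2\big(\sqrt a\,|z|+z^2e^{z^2/(4a)}\big).$$
This follows from $e^{xz}\le1+xz+x^2z^2e^{|xz|}$, $\ 1-e^{-ax^2}\le\sqrt a|x|$ and $|xz|-ax^2\le z^2/(4a)$.

Take $z=\langle\mathcal X,\mathcal V\rangle$ with $\|\mathcal V\|_F=1$, and $x=\theta\xi$ with $\theta\in\mathbb R$. The bracket has bounded $L_{k_0'}$ norm, so Hölder's inequality yields
$$\mathbb Ee^{\theta\xi z-a\theta^2\xi^2}\le\exp\big(\theta\,\mathbb E[\xi z]+C\theta^2v^2\big).$$
Let $F=\{\sum_i\xi_i^2\le3nv^2\}$ and $\mathcal S=\sum_i(\xi_i\mathcal X_i-\mathbb E[\xi\mathcal X])$. Multiplying over $i$ gives $\mathbb E[1_Fe^{\theta\langle\mathcal S,\mathcal V\rangle}]\le e^{Cnv^2\theta^2}$ for all $\theta$. Hence $\|\langle1_F\mathcal S,\mathcal V\rangle\|_{\psi_2}\le Cv\sqrt n$.

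Since $(\sigma b)^2H_s=nv^2$, (F3) gives $\mathbb P(F^c)\le e^{-H_s}\le e^{-d}$. Apply (F4) on $\mathsf U_s$ with $u=d$. With probability at least $1-2e^{-d}$,
$$h_{\mathsf U_s}(\mathcal S/n)\le Cv\sqrt{H_s/n}=C\sigma\zeta .$$
Together with (A.15), which remains valid for $w\equiv1$, this proves (A.4).

**Proof of (A.5).** After centering, the left side of (A.5) has increments of $\psi_2$ norm at most $C\|\mathcal V-\mathcal V'\|_F/\sqrt n$. By (F4), with probability at least $1-e^{-d}$, its supremum over $\mathsf U_s$ is at most $C\sqrt{H_s/n}\le C\zeta$. Now use (A.16).

**Proof of (A.6).** Apply (F4) to $\sum_ic_i\varsigma_i\langle\mathcal X_i,\mathcal V\rangle$, indexed by $\|c\|_2\le1$ and by the tensors $\mathcal V$ of norm at most one and rank at most $2\mathbf r$. Its increments have $\psi_2$ norm at most $C(\|c-c'\|_2+\|\mathcal V-\mathcal V'\|_F)$. The index set has width at most $\sqrt n+C\sqrt{df}$, and $d\le n$. So with probability at least $1-e^{-d}$, we have $\frac1n\sum_i\langle\mathcal X_i,\mathcal V\rangle^2\le C\|\mathcal V\|_F^2$ for all $\mathcal V$ of rank at most $2\mathbf r$. By Lemma 1, this applies to $\mathcal A^\circ-\mathcal A^*$.

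There are $r+2$ values of $s$, and $df\ge r+3$. The total failure probability is at most $(3r+7)e^{-df-t}\le e^{-t}$. The theorem now follows from (A.8). ∎

## Appendix C. Proof of Corollary 1

Run Algorithm 1 on half of the sample for each pair $(\sigma',\beta')$ with
$$\sigma'\in\{2^j\sigma_-:0\le j\le\lceil\log_2(\sigma_+/\sigma_-)\rceil\},\qquad\beta'\in\{j/\log n:j\ge1\}\cap(0,1/2].$$
Omit the pairs that violate the sample size condition of Theorem 1. This gives at most $J$ candidates $\mathcal A_j$, with errors $e_j=\|\mathcal A_j-\mathcal A^*\|_F$.

Since $n\ge e^{1/\beta}$, some pair has $\sigma\le\sigma'\le2\sigma$ and $\beta-1/\log n\le\beta'\le\beta$. Assumption 1 holds for this pair by Hölder's inequality. Also $x^{\beta'}\le e\,x^\beta$ for $x\ge1/n$. The pair is therefore retained, and with probability at least $1-e^{-t}$ its candidate satisfies (4) with a larger constant.

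We select a candidate by a minimum-distance rule in the manner of Yatracos (1985). Condition on the candidates and define
$$f_{ll'}(j)=\mathbb E\big[(y-\langle\mathcal X,\mathcal A_j\rangle)\operatorname{sign}\langle\mathcal X,\mathcal A_l-\mathcal A_{l'}\rangle\big].$$
Since $\mathbb E[\varepsilon\mid\mathcal X]=0$, we have $|f_{ll'}(j)|\le e_j$. Also $f_{lj}(j)-f_{lj}(l)\ge\alpha\|\mathcal A_l-\mathcal A_j\|_F$.

Estimate each $f_{ll'}(j)$ on the second half by a median of means. With order $u$ blocks and $m$ copies of a variable $Y$, this estimator has error at most $C\|Y\|_{L_{1+\delta}}(u/m)^\beta$ with probability at least $1-e^{-u}$ (Bubeck et al., 2013). It does not use $\delta$. Take $u=4t$. With probability at least $1-J^3e^{-4t}\ge1-e^{-t}$, all the estimates satisfy
$$|\hat f_{ll'}(j)-f_{ll'}(j)|\le\epsilon_n(\sigma+e_j),\qquad\text{where }\epsilon_n=C(t/n)^\beta\le\alpha/2 .$$

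Let $\hat\jmath$ minimize $\max_{l,l'}|\hat f_{ll'}(j)|$. For every $j$,
$$\alpha(e_{\hat\jmath}-e_j)\le f_{\hat\jmath j}(j)-f_{\hat\jmath j}(\hat\jmath)\le2e_j+\epsilon_n(2\sigma+e_j+e_{\hat\jmath}).$$
Thus $e_{\hat\jmath}\le(7e_j+4\epsilon_n\sigma)/\alpha$, which proves the corollary. ∎

## Appendix D. Proof of Theorem 3

We place all the information in a rare event, as in lower bounds for heavy-tailed means (Devroye et al., 2016). Let $\|\mathcal A_0\|_F\le1$ and $z_0=\langle\mathcal X,\mathcal A_0\rangle$. Let $\xi\sim N(0,1)$ and $\chi\sim\text{Bernoulli}(\vartheta)$, with $\mathcal X,\xi,\chi$ independent. Define
$$y=\frac\sigma5\vartheta^{-1/(1+\delta)}\chi\,(z_0+\xi),\qquad\mathcal A^*=\frac\sigma5\vartheta^\beta\mathcal A_0.\tag{D.1}$$
Then $\mathbb E[y\mid\mathcal X]=\langle\mathcal X,\mathcal A^*\rangle$. Since $\|\chi-\vartheta\|_{L_{1+\delta}}\le2\vartheta^{1/(1+\delta)}$, the conditional $L_{1+\delta}$ norm of the noise is at most $\sigma(2|z_0|+1)/5$.

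For $z=\langle\mathcal X,\mathcal V\rangle$ with $\|\mathcal V\|_F=1$, both $\mathbb E(2|z_0|+1)^2$ and $\mathbb E[(2|z_0|+1)^2z^2]$ are at most $(2\sqrt3+1)^2<25$. By Jensen's inequality the model belongs to $\mathfrak P$.

**(a)** The tensors of rank at most $\mathbf r$ contain a linear subspace of dimension
$$d_0=\max\{r_1r_2r_3,\ p_1r_1,\ p_2r_2,\ p_3r_3\}\ge\max\{4,df/4\}.$$
For dimension $r_1r_2r_3$, take the tensors supported on a fixed $r_1\times r_2\times r_3$ block. For dimension $p_1r_1$, require the rows of $\mathcal M_1(\mathcal A_0)$ to lie in a fixed $r_1$-dimensional subspace of $\mathbb R^{r_2}\otimes\mathbb R^{r_3}$. The other modes are alike.

The unit ball of this subspace contains at least $2^{d_0}$ points at mutual distance at least $1/2$. Use them as $\mathcal A_0$ in (D.1), with $\vartheta=d_0/(2n)$. The Kullback–Leibler divergence of the sample from the model with $\mathcal A_0=0$ is $n\vartheta\|\mathcal A_0\|_F^2/2\le d_0/4$. By Fano's inequality, any rule misidentifies some point with probability at least
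$$1-\frac{d_0/4+\log2}{d_0\log2}>\frac13 .$$
The corresponding tensors $\mathcal A^*$ are at least $\sigma\vartheta^\beta/10$ apart. Half of this distance is at least $\sigma(df/n)^\beta/60$, which proves (a).

**(b)** Put $\vartheta=N/(10n)$ and draw $\chi_1,\dots,\chi_n$. When $\chi_i=0$, generate a Gaussian covariate and set $y_i=0$. When $\chi_i=1$, take the next observation of the Gaussian problem and rescale its response as in (D.1). With an unlimited supply of observations, this produces model (D.1) exactly. By Markov's inequality, more than $N$ are needed with probability at most $0.1$. Run the given estimator and divide its output by $\sigma\vartheta^\beta/5$. ∎
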